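\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cZ{\mathcal{Z}}
\def\clip{\mathrm{clip}}
\def\eps{\varepsilon}

\title{Stopping Rules for Adaptive Sequential Regression\\ at Nearly the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stopping rules for sequential regression when each candidate
predictor may be constructed in light of all earlier decisions. We assume
$n$ i.i.d.\ observations, bounded functions of these observations, and an
analyst who reaches the data only through a randomized procedure. We show
how to test $k$ adaptively chosen hypotheses about population means, up to
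the $r$th rejection, with familywise error control in finite samples,
while detecting every effect of size $\sqrt{\log k/n}+\sqrt r\log k/n$, up
to powers of $\log n$. Up to such factors, this gives a stopping rule for
forward stagewise regression at the optimal rate $\sqrt{\log k/n}$, the
same rate for choosing the best of $k$ adaptively built models (the
leaderboard problem), and simultaneous intervals of width
$(\log N)^{1/4}\sqrt{\log k/n}$ for $k$ adaptively chosen means on a space
of $N$ points. Earlier methods give rates $n^{-1/3}$, $n^{-2/5}$ and
$n^{-1/3}$ in these problems. The results follow from a general theorem:
a cascade of reweightings corrects the selection bias in a subsample that
has been accessed by any $(\eps,\delta)$-differentially private mechanism,
with $\eps$ a small multiple of $1/\log n$ and $\delta$ a small multiple
of $1/n$. The usual argument needs $\eps$ as small as the target error. We
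also show that the logarithmic overhead in the testing problem cannot be
removed entirely.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $Z_1,\ldots,Z_n$ be independent draws from an unknown distribution $P$
on a space $\cZ$. An analyst proposes hypotheses
\begin{equation}
\label{eq:H}
H_t:\;\; Pf_t\le c_t,\qquad t=1,\ldots,k,
\end{equation}
one at a time, where $f_t:\cZ\to[-1,1]$, $c_t\in\R$, and $Pf=\int f\,dP$.
Each hypothesis is rejected or retained before the next is chosen. We
place {\it no restriction on how the analyst reacts to earlier decisions},
and we make no assumption about $P$.

Forward stagewise regression is a motivating case. Here $Z=(x,y)$, the
current fit is a function $\mu$, and a candidate predictor $h$ deserves to
enter if its population inner product with the residual,
$\E[h(x)(y-\mu(x))]$, is nonzero. The residual depends on every earlier
step. So may $h$, which could be an interaction between selected variables
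or a transformation of $\mu$. We want a rule that never takes a false
step, and that stops only when no useful candidate remains.

\citet{TTLT} developed exact tests for the individual steps of forward
stepwise regression, least angle regression and the lasso in a Gaussian
model. They also introduced {\it selection intervals}, which cover a
parameter that changes with the selected path. They singled out the
construction of a rigorous stopping rule as an important open question.
We take up a distribution-free version of that question, and ask how much
power such a rule must lose by reusing the data along a long path.

Our answer is that the detection threshold need only grow by a
polylogarithmic factor in $n$, compared with Bonferroni's rule for
hypotheses fixed in advance. Table \ref{tab:rates} compares our results
with the two standard ways of accounting for data reuse.

\begin{table}[htb]
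\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|ccc|}
\hline
& Description length & Differential privacy & This paper\\
\hline
$k$ tests, $r$ rejections & $(r\xi)^{1/2}$ & $(\sqrt r\,\xi)^{1/2}$ & $\xi^{1/2}+\sqrt r\,\xi$\\
Stagewise regression & $\xi^{1/4}$ & $\xi^{1/3}$ & $\xi^{1/2}$\\
Best of $k$ models & $\xi^{1/3}$ & $\xi^{2/5}$ & $\xi^{1/2}$\\
$k$ means, $|\cZ|=N$ & $(\xi\log N)^{1/4}$ & $(\xi\sqrt{\log N})^{1/3}$ & $(\xi\sqrt{\log N})^{1/2}$\\
\hline
\end{tabular}
\caption{\it Attainable accuracy $w$ for bounded functions, with
$\xi=\log k/n$, at a fixed confidence level and omitting powers of
$\log n$. The last three rows follow from the first with $r$ of order
$1/w^2$, $1/w$ and $\log N/w^2$, respectively.}
\label{tab:rates}
\end{table}

The standard methods limit access to the data until the selection bias is
smaller than the desired accuracy. We allow a much larger bias and then
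correct it, by reweighting one part of the sample to agree with a second.
This biases the second part, but by only half as much. A third part
corrects the second, and after about $\log n$ stages the remaining bias is
negligible.

\subsection{Related work}

Conditional inference after selection is developed by \citet{TTLT},
\citet{Lee} and \citet{FST}, and applied to stopping by \citet{GSell} and
\citet{FTTT}. These methods use a parametric model and a specified
selection algorithm. \citet{Berk} allow arbitrary selection, by protecting
against all submodels of a fixed design.

The framework \eqref{eq:H} comes from adaptive data analysis.
\citet{DFHa,DFHb} introduced the approaches based on description length
and on differential privacy, and \citet{Bassily} sharpened the latter.
\citet{BH} posed the leaderboard problem and obtained the rate $n^{-1/3}$.
\citet{Hardt} improved this to $n^{-2/5}$ and left open whether $n^{-1/2}$
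is attainable. \citet{HKRR} use private tests inside a boosting algorithm
similar to the one in Section \ref{sec:stagewise}.

Lower bounds are due to \citet{HU} and \citet{SU}. \citet{NSSSU} and
\citet{LT} show that the privacy approach is essentially optimal among
procedures whose answers are close to {\it both} the sample and the
population means. \citet{LT} ask whether their bound for finite spaces
survives without the first requirement; Corollary \ref{cor:finite} shows
that it does not. See \citet{Grib} for recent work on the gap between the
known upper and lower bounds.

Several of our ingredients are known. Lemma \ref{lem:sparse} is a form of
the sparse vector technique \citep{HR}, close to the analysis of
\citet{CL}. Lemma \ref{lem:gen} is a multiplicative generalization bound
of the kind used by \citet{FS}, proved by a variant of the argument of
\citet{Bassily}. We combine interleaved mechanisms by a hybrid argument as
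in \citet{VW}. The criterion behind our weights is a Huberized version of
least squares importance fitting \citep{KHS}, and Section \ref{sec:finite}
uses the update of \citet{HR}. Our contribution to the upper bounds is the
cascade, and the proof that its activity decreases geometrically.

\subsection{Notation and outline}

Throughout, $n\ge2$, $\alpha\in(0,1)$, and
\[
\ell=\log(160n/\alpha),\qquad L=\ell+\log k.
\]
We write $\clip_b$ for projection onto $[-b,b]$, and $C,c$ for positive
absolute constants. An analyst is any measurable, possibly randomized
strategy. It may depend on $P$, but it sees the data only through the
outputs of our procedures.

Section \ref{sec:summary} states the main result. Section \ref{sec:tools}
gives two lemmas, and Section \ref{sec:cascade} presents the cascade.
Section \ref{sec:apps} treats the three applications, and Section
\ref{sec:lower} gives lower bounds. Section \ref{sec:disc} is a
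discussion. The longer proofs are in the appendix.

\section{Summary of results}
\label{sec:summary}

Consider a procedure that answers the hypotheses \eqref{eq:H} until it has
answered $k$ of them or rejected $r$ of them. Call it
{\it $(k,r,w,\alpha)$-reliable} if, for every $P$ and every analyst, with
probability at least $1-\alpha$ all of its decisions satisfy
\begin{equation}
\label{eq:reliable}
H_t\text{ rejected}\;\Longrightarrow\;Pf_t\ge c_t+w,
\qquad
H_t\text{ retained}\;\Longrightarrow\;Pf_t\le c_t+7w.
\end{equation}
The first implication gives familywise error control. The second says that
no effect larger than $7w$ is missed.

\begin{theorem}[\textbf{Sequential testing with data reuse}]
\label{thm:main}
On any space $\cZ$, the procedure of Section \ref{sec:proc} is
$(k,r,w,\alpha)$-reliable whenever
\begin{equation}
\label{eq:w}
w\ge C\bigg(\ell^2\sqrt{\frac Ln}+\ell^3\,\frac{L\sqrt r}{n}\bigg).
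\end{equation}
\end{theorem}

Retained hypotheses enter \eqref{eq:w} only through $\log k$, and the
second term is no larger than the first until $r$ reaches $n/(\ell^2L)$.
This suits regression well. A true step of size $w$ lowers the population
risk by about $w^2$, so there can be only about $1/w^2$ such steps. When
$w$ is of the order of the first term in \eqref{eq:w}, this number is
below $n/(\ell^2L)$. The path can therefore be run to its end, with no
limit on its length imposed in advance.

\section{Randomized tests and selection bias}
\label{sec:tools}

The {\it record} of an interaction is the list of all its inputs and
outputs. A procedure is {\it $(\eps,\delta)$-private} in a sample if, for
every analyst and any two values of the sample that differ in one point,
the laws $Q,Q'$ of the record satisfy $Q(A)\le e^\eps Q'(A)+\delta$ for
all events $A$.

Our basic tool is a logistic test. Applied to a number $D$ with tolerance
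$a>0$, it {\it fires} with odds $\exp\{L(D-2a)/a\}$, using fresh
randomness. We call the outcome {\it correct} if
\begin{equation}
\label{eq:correct}
\text{the test fires and }D\ge a,\qquad\text{or}\qquad
\text{it does not fire and }D\le3a.
\end{equation}
For every $D$, the outcome is incorrect with probability at most $e^{-L}$.
The next lemma says that only the firings count towards the loss of
privacy.

\begin{lemma}[\textbf{Privacy of tests that rarely fire}]
\label{lem:sparse}
Consider finitely many adaptively chosen logistic tests with tolerance
$a$, of which at most $M\ge1$ fire on any run. Suppose that, given the
past record, each input $D$ changes by at most $\Delta$ when one sample
point is replaced, and that the sample is not otherwise used. If
$\eps=16\ell L\Delta\sqrt M/a\le1$, then the procedure is
$(\eps,e^{-\ell})$-private.
\end{lemma}

Privacy bounds selection bias in relative terms. This form of the bound is
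what we will need.

\begin{lemma}[\textbf{Relative selection bias}]
\label{lem:gen}
Let $S$ consist of $m$ independent draws from $P$, with empirical measure
$P_S$. Let $h:\cZ\to[0,B]$ be determined by the record of a procedure that
is $(\eps,\delta)$-private in $S$, where $0<\eps\le1/4$. Then, with
probability at least $1-2(e^{-\ell}+m\delta)$,
\[
|P_Sh-Ph|\le3\eps\,Ph+\frac{B\ell}{\eps m}.
\]
\end{lemma}

The proofs are in Appendices \ref{app:sparse} and \ref{app:gen}.

\section{The reweighting cascade}
\label{sec:cascade}

\subsection{Construction}

The cascade receives a function $f:\cZ\to[-1,1]$ and returns a weighted
version $Wf$. Set
\[
q=\lceil\log_2n\rceil,\qquad m=\Big\lfloor\frac n{q+1}\Big\rfloor,\qquad
b=\frac1{2q},\qquad a=128\sqrt{\frac{L\ell}m}.
\]
Form disjoint folds $0,1,\ldots,q$ of size $m$, with empirical measures
$P_0,\ldots,P_q$. If $a>1/q$, the cascade simply takes $W=1$. Otherwise,
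let $J$ be the largest integer with
\begin{equation}
\label{eq:J}
2^Ja/64\le b/12.
\end{equation}
Then $J\ge1$, and $2^J\le8/(3a)\le\sqrt m$, so that $J\le q$.

Level $j=1,\ldots,J$ reweights fold $j-1$ to imitate fold $j$. It keeps a
function $u_j$ on $\cZ$, which starts at zero and is carried over from one
input to the next. Its weight is $R_j=1+\clip_b(u_j)$. Given $f$, put
$g_J=f$, and do the following for $j=J,J-1,\ldots,1$.
\begin{enumerate}
\item Compute $D=P_jg_j-P_{j-1}(R_jg_j)$.
\item For $s=1$ and then $s=-1$, apply the logistic test with tolerance
$a$ to $sD$. As soon as one fires, make the {\it update}
$u_j\leftarrow u_j+(a/4)sg_j$ and return to step 1.
\item If neither fires, put $g_{j-1}=R_jg_j$.
\end{enumerate}
The output is $g_0=Wf$, where $W=R_1\cdots R_J$. Since $Jb\le1/2$, we have
$1/2\le W\le2$, and all the functions $g_j$ and $R_jg_j$ are bounded by 2
in absolute value. If the total number of updates at level $j$ ever
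reaches
\[
M_j=4^{J-j},
\]
the cascade {\it aborts}, and the data are not used again. We include all
test outcomes in the record, so the functions $u_j$, $g_j$ and $W$ are
determined by the record and may be shown to the analyst.

\begin{theorem}[\textbf{Bias removal after private access}]
\label{thm:cascade}
Suppose that an analyst submits at most $k$ functions
$f_t:\cZ\to[-1,1]$ to the cascade, and receives $W_tf_t$ in return.
Between submissions, the analyst may interact with any mechanism that
reads only fold $0$ and is $(1/(96q),e^{-\ell})$-private over its whole
run. Then, with probability at least $1-\alpha/2$, the cascade does not
abort and
\[
\max_t|P_0(W_tf_t)-Pf_t|\le4qa\le C\ell^2\sqrt{L/n}.
\]
\end{theorem}

The proof is in Appendix \ref{app:cascade}, and the idea is as follows.
Suppose that folds $j-1$ and $j$ are private at level $\eps$. Each update
at level $j$ lowers an empirical fitting criterion by about $a^2$. Because
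the two folds have the same distribution, Lemma \ref{lem:gen} keeps this
criterion above about $-\eps^2$. So there are only about $\eps^2/a^2$
updates. By Lemma \ref{lem:sparse}, these cost about $\eps L\ell/(a^2m)$
in privacy, which is a small fraction of $\eps$ for our choice of $a$.

\begin{remark}
Theorem \ref{thm:cascade} turns any private method for approximating the
sample means of adaptively chosen bounded functions into a method for
population means: apply it to $W_tf_t$ in place of $f_t$. The transfer
theorem of \citet{Bassily} requires a privacy parameter of the order of
the target error, whereas here order $1/\log n$ suffices. There is no
conflict with \citet{NSSSU} or \citet{LT}, since $P_0(W_tf_t)$ need not be
close to the ordinary sample mean of $f_t$.
\end{remark}

\subsection{The testing procedure}
\label{sec:proc}

To test $H_t$, pass $f_t$ through the cascade, and apply the logistic test
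with tolerance $2w$ to $P_0(W_tf_t)-c_t$. Reject $H_t$ if this test fires.
After an abort, retain all remaining hypotheses.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $m\ge n/(4q)$ and $q\le2\ell$, condition \eqref{eq:w} with $C$ large
gives
\[
w\ge4qa,\qquad w\ge3072\,q\ell L\sqrt r/m.
\]
The final tests read only fold 0, have $\Delta=4/m$, and fire at most $r$
times. By Lemma \ref{lem:sparse}, they form a private mechanism with
parameters $32\ell L\sqrt r/(mw)\le1/(96q)$ and $e^{-\ell}$. By Theorem
\ref{thm:cascade}, with probability at least $1-\alpha/2$ there is no
abort and $|P_0(W_tf_t)-Pf_t|\le w$ for all $t$. The final tests are all
correct except with probability $ke^{-L}\le\alpha/2$. Now
\eqref{eq:correct}, with tolerance $2w$, gives \eqref{eq:reliable}.
\end{proof}

\section{Stopping rules and selection intervals}
\label{sec:apps}

Our three applications share a calculation. In each, there are $k$
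candidates, and we test at most two hypotheses per candidate plus two per
rejection. Also, for some $\Lambda\ge1$, decisions that satisfy
\eqref{eq:reliable} can include at most $\Lambda/w^2$ rejections. We take
\begin{equation}
\label{eq:self}
w=C_1\ell^2\Lambda^{1/4}\sqrt{L/n},\qquad r=\lfloor\Lambda/w^2\rfloor+1,
\end{equation}
where $C_1$ is a large absolute constant. If $w>1$, the conclusions below
hold trivially on retaining every hypothesis, so assume $w\le1$. Then
$r\le2\Lambda/w^2$, and hence
\[
\ell^3L\sqrt r/n\le\sqrt2\,w/C_1^2.
\]
Moreover $\sqrt\Lambda\le n$, so $r\le2n^2$. There are thus at most
$2(k+r)\le6kn^2$ hypotheses, and replacing $k$ by this number multiplies
$L$ by at most 3. Theorem \ref{thm:main} therefore applies. With
probability at least $1-\alpha$, every decision satisfies
\eqref{eq:reliable}, and consequently the $r$th rejection never occurs.

\subsection{Forward stagewise regression}
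\label{sec:stagewise}

Let $Z=(x,y)$ with $|y|\le1$, and write
$\mathcal R(\mu)=\E(y-\mu(x))^2$. Here expectations refer to a new
observation, with the fitted functions held fixed. Start from $\mu=0$. At
time $t$ the analyst proposes any predictor $h_t$ with $|h_t|\le1$, and
the target is
\[
\gamma_t=\E\big[h_t(x)(y-\mu(x))\big],
\]
where $\mu$ is the current fit. For $s=1$ and then $s=-1$, test
\eqref{eq:H} with $f=sh_t(x)(y-\mu(x))/2$ and $c=0$. Upon a rejection,
take the step
\[
\mu\leftarrow\clip_1(\mu+2wsh_t)
\]
and move to the next proposal. A predictor may be proposed repeatedly.

Under \eqref{eq:reliable}, a step has $s\gamma_t\ge2w$. Before clipping,
it lowers the risk by at least $4ws\gamma_t-4w^2\ge4w^2$, and clipping
cannot raise the risk. As $\mathcal R(0)\le1$, we may take $\Lambda=1$.

\begin{corollary}[\textbf{Stagewise regression without false steps}]
\label{cor:stage}
Let $w=C_1\ell^2\sqrt{L/n}$. For any $P$ with $|y|\le1$, and any $k$
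adaptively constructed predictors bounded by $1$, the following hold
together with probability at least $1-\alpha$. Every step has the sign of
$\gamma_t$, and lowers the population risk by at least $4w^2$. Every
proposal that does not lead to a step has $|\gamma_t|\le14w$.
\end{corollary}

This gives a stopping rule. Go through a dictionary of $p$ bounded
predictors together with $\mu$ itself. After each step, start again,
revising the dictionary in any way. Stop after a complete pass with no
step. On the event in the corollary there are at most $n$ steps, so
$k=(p+1)(n+1)$ suffices. Let $\hat\mu$ be the final fit, and
$h_1,\ldots,h_p$ the final dictionary. For every function $\nu$ we have
$\mathcal R(\nu)\ge\mathcal R(\hat\mu)-2\E[(\nu-\hat\mu)(y-\hat\mu)]$, and
therefore, on the same event,
\[
\mathcal R(\hat\mu)\le\inf_{\beta\in\R^p}\bigg\{\mathcal R\Big(\sum_{j=1}^p
\beta_jh_j\Big)+28w\,(1+\|\beta\|_1)\bigg\}.
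\]
This is an oracle inequality of lasso type, relative to a dictionary that
was itself built from the data.

\begin{remark}
For a fixed design and a fixed list of predictors, Bonferroni's rule
already controls all inner products with the residual. The difficulty
addressed here arises when the predictors are constructed adaptively, or
when the targets are population quantities along a long path.
\end{remark}

\subsection{The best of $k$ models}

Let $f_1,\ldots,f_k:\cZ\to[0,1]$ be the losses of adaptively built models.
Keep a score $c$, initially 1. When model $t$ arrives, test the hypothesis
$P(-f_t)\le-c$. If it is rejected, lower $c$ by $w$ and test again. Once
it is retained, report $\hat c_t=c$.

Under \eqref{eq:reliable}, we have $c\ge Pf_t$ after each decrease, and
$c\le Pf_t+7w$ after the hypothesis is retained. There are at most $1/w$
rejections, so again we may take $\Lambda=1$.

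\begin{corollary}[\textbf{Leaderboard accuracy}]
\label{cor:leader}
Let $w=C_1\ell^2\sqrt{L/n}$. For any $k$ adaptively chosen losses with
values in $[0,1]$, with probability at least $1-\alpha$,
\[
0\le\hat c_t-\min_{i\le t}Pf_i\le7w\qquad\text{for all }t\le k.
\]
On the same event, the last model to lower the score (or the first model,
if none did) has risk within $7w$ of the smallest risk.
\end{corollary}

This matches the lower bound $\sqrt{\log k/n}$ of \citet{BH}, up to powers
of $\log n$.

\subsection{Selection intervals on a finite space}
\label{sec:finite}

Suppose that $|\cZ|=N\ge2$. Keep a distribution $\nu$, initially uniform.
Given $f_t$, test $P(sf_t)\le\nu(sf_t)$ for $s=1$ and then $s=-1$. Upon a
rejection, multiply $\nu$ by $e^{wsf_t}$, renormalize, and repeat. Once
both hypotheses are retained, report the interval $\nu f_t\pm7w$.

By Hoeffding's lemma and \eqref{eq:reliable}, each rejection lowers the
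Kullback--Leibler divergence $\mathrm{KL}(P\,\|\,\nu)$ by
\[
wsPf_t-\log\nu(e^{wsf_t})\ge ws(Pf_t-\nu f_t)-w^2/2\ge w^2/2.
\]
The divergence starts at no more than $\log N$, so we take
$\Lambda=2\log N$.

\begin{corollary}[\textbf{Simultaneous selection intervals}]
\label{cor:finite}
If $|\cZ|=N\ge2$, then for any $k$ adaptively chosen functions
$f_t:\cZ\to[-1,1]$, the reported intervals have length at most
$C\ell^2(\log N)^{1/4}\sqrt{L/n}$, and they cover $Pf_1,\ldots,Pf_k$
simultaneously with probability at least $1-\alpha$.
\end{corollary}

\begin{remark}
Up to powers of $\ell$, accuracy $w$ is thus reached with
$\sqrt{\log N}\log k/w^2$ observations. This matches Theorem 2 of
\citet{LT}, which in its parameter range requires order
$\sqrt{\log N}\log k/(w^2\log(1/w))$. Their Theorem 1 has $w^3$ in place
of $w^2$ for procedures that must also be accurate on the sample. That
requirement therefore costs essentially a full factor of $1/w$.
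\end{remark}

\section{Lower bounds}
\label{sec:lower}

\subsection{The rate for stagewise regression}

A standard argument shows that Corollary \ref{cor:stage} is optimal up to
powers of $\ell$. Let $x$ be uniform on $\{-1,1\}^k$, let $y\in\{-1,1\}$,
and propose the coordinates of $x$ in turn. Under the null, let
$\E[y\mid x]=0$. Under the $j$th alternative, let $\E[y\mid x]=\rho x_j$,
where $\rho^2=\min\{1,\log(1+k)/n\}$.

The uniform mixture of the alternatives has $\chi^2$ divergence
$\{(1+\rho^2)^n-1\}/k\le1$ from the null, so their total variation
distance is at most $1/2$. Hence, for $\alpha<1/4$, no rule can guarantee
with probability $1-\alpha$ that it takes no false step and skips no
candidate with $|\gamma_t|\ge\rho$.

\subsection{An unavoidable logarithmic factor}

One might hope that Theorem \ref{thm:main} holds at exactly the Bonferroni
rate when $r$ is much smaller than $n$. It does not.

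\begin{theorem}[\textbf{A logarithmic cost of adaptivity}]
\label{thm:lower}
There are absolute constants $c,k_0$ with the following property. Let
$k\ge k_0$, $\log^2k\le r\le k$ and $\alpha\le1/2$. If there is a
$(k,r,w,\alpha)$-reliable procedure on $\R^d$ for each $d\le r$, then
\[
w\ge\min\bigg\{\frac1{14},\;c\sqrt{\frac{\log k\,\log r}n}\bigg\}.
\]
\end{theorem}

The proof, in Appendix \ref{app:lower}, uses Gaussian data and an analyst
who repeatedly discards half of the remaining directions. These choices
flatten the posterior for the mean along the directions that survive.

\section{Discussion}
\label{sec:disc}

For bounded regression with i.i.d.\ data, a forward stagewise path can be
built with freely adapted predictors, and stopped with familywise error
control, at a polylogarithmic cost in the detection threshold. The
reweighting argument behind this result applies to any sufficiently
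private way of accessing a subsample.

Our guarantees differ in kind from those of \citet{TTLT}. They are
conservative, and they are unconditional. They concern a path driven by
our randomized tests, and do not cover a path already computed from the
full data. The constants are far too large for practical use, and we
report no simulations. Finally, we have not found the correct power of the
logarithm, as a gap remains between Theorems \ref{thm:main} and
\ref{thm:lower}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:sparse}}
\label{app:sparse}

Fix two neighboring samples, and take expectations under the first. Put
\[
\eta=L\Delta/a,\qquad\lambda=\frac1{8\eta\sqrt M}=\frac{2\ell}\eps\ge1,
\]
so that $\eta\le\lambda\eta\le1/8$. Consider one test, given the past
record. Let $F$ indicate that it fires, and let $\pi,\pi'$ be its firing
probabilities under the two samples. Let $X$ be the log likelihood ratio
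of its outcome, of the first sample against the second.

The two log odds differ by some $z$ with $|z|\le\eta$, and
$(1-\pi)/(1-\pi')=1-\pi+\pi e^z$. The logarithm of this ratio lies between
$-\eta\pi$ and $\min\{\eta,2\eta\pi\}$. Thus $|X|\le2\eta\pi$ if $F=0$,
and $|X|\le2\eta$ if $F=1$. In particular, $\E X^2\le8\eta^2\pi$.

We use $e^x\le1+x+x^2$ for $|x|\le1$. From $\E e^{-X}=1$ we get
$\E X\le\E X^2$, and so
\[
\E e^{\lambda X}\le1+2\lambda^2\,\E X^2\le1+\frac\pi{4M}.
\]
Since $\lambda X\ge-1/4$ and $1-e^{-1/M}\ge1/(2M)$, it follows that
\[
\E e^{\lambda X-F/M}\le1+\frac\pi{4M}-(1-e^{-1/M})e^{-1/4}\pi\le1.
\]
The product of the factors $e^{\lambda X-F/M}$ over successive tests is
therefore a supermartingale. At most $M$ tests fire, so the total log
likelihood ratio $X_{\rm tot}$ satisfies $\E e^{\lambda X_{\rm tot}}\le e$.
By Markov's inequality,
$\P(X_{\rm tot}>\eps)\le e^{1-2\ell}\le e^{-\ell}$, which proves the
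claim. \qed

\subsection{Proof of Lemma \ref{lem:gen}}
\label{app:gen}

We may take $B=1$. Write $T$ for the record and $h=h_T$, and put
\[
x=\frac\ell{\eps m},\qquad\psi(y)=\min\{1,e^{\eps m(y-x)}\},\qquad
Y(T,S)=P_Sh_T-e^{2\eps}Ph_T.
\]
For fixed $T$, replacing one point of $S$ changes $\psi(Y)$ by a factor of
at most $e^\eps$. Let $S^i$ be $S$ with its $i$th point $Z_i$ replaced by
an independent copy, and let $T^i$ be a record generated from $S^i$.
Applying privacy given $(S,S^i)$, and then the preceding observation,
\begin{align*}
\E\big[h_T(Z_i)\psi(Y(T,S))\big]
&\le e^\eps\,\E\big[h_{T^i}(Z_i)\psi(Y(T^i,S))\big]+\delta\\
&\le e^{2\eps}\,\E\big[h_{T^i}(Z_i)\psi(Y(T^i,S^i))\big]+\delta\\
&=e^{2\eps}\,\E\big[(Ph_T)\psi(Y(T,S))\big]+\delta.
\end{align*}
The equality holds because $Z_i$ is independent of $(T^i,S^i)$. Averaging
over $i$ gives $\E[Y\psi(Y)]\le\delta$.

Now $y\psi(y)\ge x$ for $y\ge x$, and $y\psi(y)\ge-e^{-\ell}/(\eps m)$ for
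all $y$. Hence $x\,\P(Y\ge x)\le\delta+e^{-\ell}/(\eps m)$, and so
$\P(Y\ge x)\le m\delta+e^{-\ell}$.

For the other tail, put $Y'=e^{-2\eps}Ph_T-P_Sh_T$. The same two steps,
with the roles of $S$ and $S^i$ exchanged, give
\[
\E[(Ph_T)\psi(Y')]=\E\big[h_{T^i}(Z_i)\psi(Y'(T^i,S^i))\big]
\le e^{2\eps}\,\E[h_T(Z_i)\psi(Y')]+\delta.
\]
Thus $\E[Y'\psi(Y')]\le\delta$, and $Y'$ satisfies the same tail bound.
Finally, both $e^{2\eps}-1$ and $1-e^{-2\eps}$ are at most $3\eps$. \qed

\subsection{Proof of Theorem \ref{thm:cascade}}
\label{app:cascade}

The bound $4qa\le C\ell^2\sqrt{L/n}$ follows from $m\ge n/(4q)$ and
$q\le2\ell$. If $a>1/q$, then $W=1$ and the error is at most $2<4qa$. So
assume $a\le1/q$, and define
\[
\eps_j=2^{J-j}a/64,\qquad j=0,\ldots,J.
\]
By the choice of $J$ in \eqref{eq:J}, we have $b/24<\eps_0\le b/12$.

\paragraph{Privacy.}
We claim that the whole record is $(\eps_j,3e^{-\ell})$-private in fold
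$j$. Fix the other folds. Within the cascade, fold $j$ is read only by
levels $j$ and $j+1$, when these exist. Their tests have $\Delta=4/m$.
Because of the rule for aborting, they fire at most $4^{J-j+1}$ times in
total on every run. The parameter in Lemma \ref{lem:sparse} is
\[
\frac{16\ell L}a\cdot\frac4m\cdot2^{J-j+1}=\frac{2^{J-j}a}{128}=\frac{\eps_j}2.
\]
This proves the claim for $j\ge1$.

For $j=0$, give the cascade and the analyst's mechanism separate copies of
fold 0, and replace a point in one copy at a time. When the cascade's copy
changes, the mechanism can be regarded as part of the analyst, and Lemma
\ref{lem:sparse} applies. When the mechanism's copy changes, the cascade
can be regarded as part of the analyst, and the assumed privacy applies,
with $1/(96q)\le\eps_0/2$. Combining the two comparisons gives parameters
$\eps_0$ and $(1+e^{\eps_0/2})e^{-\ell}\le3e^{-\ell}$.

\paragraph{Each update makes progress.}
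Let $H(y)=\max_{|t|\le b}(ty-t^2/2)$ be the Huber function. Then
$H'=\clip_b$, $0\le H(y)\le|y|$, and $H(y+z)\le H(y)+H'(y)z+z^2/2$. Define
\[
\Psi_j(u)=P_{j-1}\big(u+H(u)\big)-P_ju,
\]
so that $\Psi_j(0)=0$. If an update follows a correct test, then
$sD\ge a$. Since $|g_j|\le2$, the update changes $\Psi_j$ by at most
\[
\frac a4\,s\big\{P_{j-1}(R_jg_j)-P_jg_j\big\}+\frac12\Big(\frac a2\Big)^2
=-\frac a4\,sD+\frac{a^2}8\le-\frac{a^2}8.
\]
So if all tests are correct and the cascade aborts at level $j$, the final
value of $u_j$ satisfies
\begin{equation}
\label{eq:down}
\Psi_j(u_j)\le-M_ja^2/8.
\end{equation}
There are at most $2(kJ+4^J)\le4kn$ tests. They are all correct except
with probability $4kne^{-L}$.

\paragraph{Little progress is possible.}
Fix $j\ge1$, and let $u$ be the value of $u_j$ at the end of the
interaction, whether or not there was an abort. It is determined by the
record, and $|u|\le B=aM_j/2$. Put $\eps=\eps_{j-1}=a\sqrt{M_j}/32$. The
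record is $(\eps,3e^{-\ell})$-private in both fold $j-1$ and fold $j$.

Apply Lemma \ref{lem:gen} to the positive and negative parts of $u$ on
both folds, and to $H(u)$ on fold $j-1$. The additive error in each of
these five applications is
\[
x=\frac{B\ell}{\eps m}=\frac{16\sqrt{M_j}\,\ell}m\le\frac{M_ja^2}{1024}.
\]
When all five bounds hold,
\begin{align*}
\Psi_j(u)&=(P_{j-1}-P)u-(P_j-P)u+P_{j-1}H(u)\\
&\ge-6\eps P|u|+(1-3\eps)PH(u)-5x\\
&\ge\tfrac12P\big\{H(u)-12\eps|u|\big\}-5x.
\end{align*}
As $12\eps\le b$, the definition of $H$ gives
$H(y)\ge12\eps|y|-72\eps^2$. Therefore
\begin{equation}
\label{eq:up}
\Psi_j(u)\ge-36\eps^2-5x\ge-\frac{41}{1024}M_ja^2>-M_ja^2/8.
\end{equation}
Over all levels, these applications of Lemma \ref{lem:gen} fail with
probability at most
$10J(1+3m)e^{-\ell}\le40ne^{-\ell}=\alpha/4$. Comparing \eqref{eq:down}
with \eqref{eq:up}, we conclude that, except with probability
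$\alpha/4+4kne^{-L}$, all tests are correct and there is no abort.

\paragraph{Accuracy.}
On this event, $|P_jg_j-P_{j-1}g_{j-1}|\le3a$ whenever an input leaves
level $j$. Summing over the levels,
\[
|P_0(W_tf_t)-P_Jf_t|\le3Ja\qquad\text{for all }t.
\]
Also, since $M_J=1$, no test at level $J$ has fired. The run thus
coincides with a modified run that uses the same random numbers, but in
which the tests at level $J$ are declared never to fire. The modified run
does not read fold $J$. By Hoeffding's inequality, its inputs satisfy
$\max_t|P_Jf_t-Pf_t|\le a$ except with probability
$2ke^{-ma^2/2}\le2ke^{-L}$.

The total error is at most $(3J+1)a\le4qa$, and the total failure
probability is at most $\alpha/4+6kne^{-L}\le\alpha/2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Assume $0<w\le1/14$. Put $s=\lfloor(\log k)/4\rfloor$ and
$R=\min\{r,k^{1/4}\}$. Let $I$ be the largest integer such that $d=s2^I$
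satisfies $10d<R$. For $k$ large we have $s\ge8$ and
$R\ge\max\{\log^2k,r^{1/4}\}$. Thus $2^I\ge\sqrt R/5$, and
\begin{equation}
\label{eq:Is}
Is\ge c\log k\,\log r.
\end{equation}
Draw $\theta\sim N(0,w^2\,\mathrm{Id})$ in $\R^d$, and let
$P=N(\theta,\mathrm{Id})$. The analyst knows $\theta$.

\paragraph{The analyst.}
The analyst keeps an estimate $\mu$, initially zero, and constructs
subspaces $\R^d=V_0\supset\cdots\supset V_I$. These have dimensions
$d_i=s2^{I-i}$ and orthogonal projections $\Pi_i$.

At stage $i$, split $V_i$ into orthogonal blocks of dimension $s$. In each
block take a $1/2$-net of the unit sphere, of size at most $5^s$. For each
vector $v$ in these nets, test \eqref{eq:H} with
$f(z)=\mathrm{sign}(v^T(z-\mu))$ and $c=0$. Upon a rejection, replace
$\mu$ by $\mu+wv$ and restart the pass. The stage ends after a pass with
no rejection. Let $\mu_i$ be the estimate at that time.

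If $i<I$, the analyst then draws $V_{i+1}$ from the subspaces of $V_i$ of
half its dimension. Relative to the uniform law, the draw has density
\[
A_i(\theta)=\exp\Big\{\frac\tau2\|\Pi_{i+1}(\theta-\mu_i)\|^2
-\kappa_i\Big(\frac\tau2\|\Pi_i(\theta-\mu_i)\|^2\Big)\Big\},
\qquad\tau=\frac s{6\cdot88^2w^2}.
\]
Here $\kappa_i$ is the cumulant generating function of the
$\mathrm{Beta}(d_i/4,d_i/4)$ law. This is the law of the squared length of
a unit vector after projection onto a uniform subspace of half the
dimension, so $A_i$ integrates to one. The analyst stops early if either
budget, $k$ or $r$, is exhausted.

\paragraph{What reliability implies.}
Write $x=v^T(\theta-\mu)$, so that $Pf=2\Phi(x)-1$, with $\Phi$ the
standard normal distribution function. Under \eqref{eq:reliable}, a
rejection implies $x\ge w$, and so lowers $\|\theta-\mu\|^2$ by at least
$w^2$. A retained hypothesis has $x\le14w$.

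With probability at least $9/10$, we have $\|\theta\|^2\le10dw^2$. If also
\eqref{eq:reliable} holds, there are at most $10d<r$ rejections, and at
most $11d^25^s\le k$ hypotheses. At the end of a stage, the error in each
block has norm at most $28w$, by the net property. Let $G$ be the event
that all stages finish and
\[
\|\Pi_i(\theta-\mu_i)\|\le28w\sqrt{d_i/s},\qquad i=0,\ldots,I.
\]
We have shown that $\P(G)\ge1-\alpha-1/10>1/3$.

\paragraph{Flattening the posterior.}
Given the data, the decisions of the procedure do not otherwise depend on
$\theta$. So, on completed runs, the joint density of $\theta$, the data
and the record (including the subspaces) is
\[
p(\theta)=\exp\bigg\{-\frac{\|\theta\|^2}{2w^2}
-\frac12\sum_{j=1}^n\|Z_j-\theta\|^2\bigg\}\prod_{i<I}A_i(\theta),
\]
with respect to the product of Lebesgue measure in $\theta$ and a measure
on the data and record that does not involve $\theta$.

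Choose a unit vector $e\in V_I$ as a function of the record. On $G$, for
$|t|\le60w$, the vector $z_i=\Pi_i(\theta-\mu_i)+te$ satisfies
$\|z_i\|\le88w\sqrt{d_i/s}$, and hence $\tau\|z_i\|^2\le d_i/6$.

The negative log density of the beta law above has second derivative at
least $8(d_i/4-1)\ge d_i$, and the same is true of its exponential tilts.
By the Brascamp--Lieb inequality, each tilt has variance at most $1/d_i$.
That is, $\kappa_i''\le1/d_i$, and so $\kappa_i'(y)\le1/2+y/d_i$ for
$y\ge0$. Therefore
\[
\frac{d^2}{dt^2}\log A_i(\theta+te)
=\tau-\tau\kappa_i'\Big(\frac\tau2\|z_i\|^2\Big)
-\tau^2(e^Tz_i)^2\kappa_i''\Big(\frac\tau2\|z_i\|^2\Big)
\ge\tau\Big(1-\frac7{12}-\frac16\Big)=\frac\tau4.
\]

Suppose that $I\tau/4\ge n+1/w^2$. Then, on $G$, the function
$t\mapsto p(\theta+te)$ is log-convex on $[-60w,60w]$, so
\[
p(\theta+60we)+p(\theta-60we)\ge2p(\theta).
\]
Let $G_\pm$ be the images of $G$ under $\theta\mapsto\theta\pm60we$, with
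the data and record held fixed. Since $|e^T(\theta-\mu_I)|\le28w$ on $G$,
the sets $G$, $G_+$ and $G_-$ are disjoint. Integrating the last display
over $G$ gives
\[
1\ge\P(G)+\P(G_+)+\P(G_-)\ge3\,\P(G),
\]
a contradiction. Hence $nw^2>Is/(24\cdot88^2)-1$. By \eqref{eq:Is}, this
proves the theorem for $k_0$ large enough. \qed

\end{document}
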